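# The Cost of Measuring Resolvable Expressive Capacity: Black-Box Limits and Near-Optimal Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** The resolvable expressive capacity (REC) of Hu *et al.* counts the functions that a system with $K$ measurement outcomes can resolve from $S$ shots. We determine how many shots it takes to measure the REC without a model of the system. We consider balanced systems, whose outcomes are equally likely on average over the input. Up to logarithmic factors, the worst-case cost of 10% accuracy is $KS$, and it rises to $KS^{3/2}$ if randomly drawn inputs all receive the same number of shots. For $S\gtrsim\ln^2K$, both lower bounds persist up to logarithms when an additive error $K/100$ is tolerated. We also find, up to logarithms, how far in $S$ a given data set can be extrapolated. For fixed $S$ and $R>1$ the answer is sharp up to constants: deciding whether the REC is at most $r$ or at least $Rr$ takes $\Theta(Kr^{-1/m})$ shots, where $m=\lceil\operatorname{artanh}(R^{-1/2})/\operatorname{artanh}(S^{-1/2})\rceil$. This holds whenever the quotient is not an integer and both $r$ and $K/r$ exceed a constant.

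## I. Introduction

A physical system used for learning turns each input into a set of measured features, from which a trained linear readout builds a target function. The information processing capacity counts the independent functions available in this way [1]. Hu *et al.* [2] extended this count to features estimated from $S$ shots (see also Ref. [3]). Their resolvable expressive capacity (REC), $C_T$, is a sum of contributions from orthogonal functions called eigentasks.

Much of the appeal of the REC is that it can be obtained from data alone. Reference [2] describes it as efficiently computable in experiment and proposes it as a design objective. Its Appendix D gives a bias-corrected estimator for $N$ random inputs, each measured equally often, and one such data set is used to draw the whole curve of $C_T$ against $S$. The estimator is justified in the limit $N\to\infty$ and by simulation.

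Later work has treated the cost of this measurement as a practical obstacle. Ramachandran and Massar derive and correct the leading finite-$N$ bias of capacity estimates [4]. Kotoku *et al.* reconstruct the noise-free capacity and compare estimators numerically at a fixed budget [5]. Li *et al.* analyze the cost of one direct implementation and propose cheaper surrogates [6]. Dao *et al.* use local eigentask analyses [7]. We know of no earlier lower bound on the cost of measuring the REC that applies to every protocol.

We therefore ask how far the estimation procedure of Ref. [2] can be improved. We answer in the worst case over balanced systems, whose $K$ outcomes are equally likely on average over the input. There are three results.

1. Up to logarithms, $KS$ shots are necessary and sufficient for 10% accuracy. The protocol that attains this abandons most inputs after a few shots.
2. Suppose no outcome probability exceeds $\kappa/K$, where $8\le\kappa\le K$. Up to logarithms, $N$ random inputs with $S_0\ge2$ shots each determine the REC to 10% for $S\le\min\{N/\kappa,\,S_0\sqrt{N/K}\}$, and no further.
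3. At fixed $S$, the cost of separating small from large capacity changes in steps with the required approximation ratio. We find the position and the exponent of every step.

Several ingredients come from statistics. Estimating spectral moments by counting cycles follows Refs. [8,9]. Lower bounds from priors with matching moments, including exponents $1-1/m$ and the reweighting in Lemma 1, were developed for support-size estimation [10,11]. Our block systems are built on populations of coins [12]. The paired perturbations in Appendix D follow Paninski [13], and their analysis adapts the second-moment method for spiked matrices [14] to adaptive experiments. The adaptive protocol combines leverage sampling along a chain of regularizers [15] with early rejection [16,17].

Section II defines the problem and states the theorems. Section III gives their consequences for quantum experiments, and Sec. IV describes their scope. All proofs are in the appendices.

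## II. Theoretical Analysis

### A. Resolvable expressive capacity of a black-box system

A system assigns to each input $u$ a probability vector $\boldsymbol x(u)$ on $K$ outcomes, and a shot at $u$ is an independent sample from $\boldsymbol x(u)$. We take $u$ uniform on $[-1,1]$. For a quantum system, $x_k(u)=\mathrm{Tr}[\hat M_k\hat\rho(u)]$. Every $\boldsymbol x(u)$ arises in this way, from the state $\sum_k\sqrt{x_k(u)}\,|k\rangle$.

Let $\mathbf G=\mathbb E_u[\boldsymbol x\boldsymbol x^T]$ and $\mathbf D=\mathrm{diag}(\mathbb E_u\boldsymbol x)$, so that $0\preceq\mathbf G\preceq\mathbf D$. For multinomial noise, the formula of Ref. [2] reads

$$
C_T=S\,\mathrm{Tr}\big[(\mathbf D+(S-1)\mathbf G)^{-1}\mathbf G\big]=\sum_kf(\alpha_k),\qquad f(\alpha)=\frac{S\alpha}{1+(S-1)\alpha}.\tag{1}
$$

Here $\alpha_k\in[0,1]$ are the eigenvalues of $\mathbf D^{-1}\mathbf G$. They equal $1/(1+\beta_k^2)$ in terms of the noise-to-signal eigenvalues, and $f(\alpha_k)$ is the capacity of the $k$th eigentask. Note that $1\le\sum_k\alpha_k\le C_T\le K$.

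Some assumption on $\mathbf D$ is unavoidable. A new outcome that occurs with certainty on a tiny set of inputs, and nowhere else, contributes one unit of capacity however small that set is.

We call a system *balanced* if $\mathbf D=\mathbf I/K$. The 2-designs of Ref. [2] are examples. For a balanced system $\mathbf A=K\mathbf G$ is doubly stochastic and $C_T=\mathrm{Tr}f(\mathbf A)$. A balanced system is *$\kappa$-flat* if $x_k(u)\le\kappa/K$ for all $k$ and $u$. Every balanced system is $K$-flat.

A *protocol* may choose the input for each shot using randomness and all earlier results. It must succeed with probability at least $3/4$ on every system in the stated class. A *data set of shape $(N,S_0)$* consists of $N$ independent random inputs with $S_0$ shots each. Thus $S_0$ describes the experiment, while $S$ specifies the capacity to be estimated.

Throughout, $S\ge2$, $K\ge8$ is even, and $0<\epsilon\le1/10$. The letters $c$ and $C$ denote small and large positive absolute constants.

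### B. The total cost

**Theorem 1.**

(a) *Suppose $\mathbf D_{kk}\ge1/K_*$ for all $k$, with $K_*$ known. For balanced systems, $K_*=K$. A protocol using*
$$O\big(\epsilon^{-2}K_*S\ln^3(K_*S/\epsilon)\big)$$
*shots finds $C_T$ to relative error $\epsilon$, and all the ordered eigentask capacities to additive error $\epsilon$.*

(b) *Finding $C_T$ to 10% on balanced systems requires $cKS$ distinct inputs. If $K\ge C$ and $S\ge C\ln^2K$, additive error $K/100$ requires $cKS/\ln K$ distinct inputs. Both bounds hold even if each input reveals $\boldsymbol x(u)$ exactly.*

(c) *If $K\ge C$ and $S\ge K\ln^3K$, finding $C_T$ on 4-flat systems, either to 10% or to additive error $cK$, requires $cKS/\ln^4K$ shots.*

Part (b) reflects the fact that an eigentask resolvable with $S$ shots can be carried by a fraction of order $1/(KS)$ of the inputs. Giving $S$ shots to each of $KS$ inputs would cost $KS^2$. The protocol in (a) uses a short preliminary measurement to decide whether an input deserves the full $S$ shots, and spends only polylogarithmically many on an average input. Part (c) shows that for large $S$ the same cost can arise without any sharply peaked output distribution.

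### C. How far a data set can be extrapolated

Given a data set of shape $(N,S_0)$, divide the shots at each input into two groups of $\lfloor S_0/2\rfloor$. Let $\hat{\mathbf F}_1,\hat{\mathbf F}_2$ be the two $N\times K$ matrices of outcome frequencies, multiplied by $\sqrt{K/N}$. Transpose both if $N>K$. Define

$$
\hat C_T=\frac S{S-1}\,\mathrm{Tr}\,\phi_\epsilon(\hat{\mathbf M}),\qquad \hat{\mathbf M}=\frac{S-1}2\big(\hat{\mathbf F}_1\hat{\mathbf F}_2^T+\hat{\mathbf F}_2\hat{\mathbf F}_1^T\big),\tag{2}
$$

where $\phi_\epsilon(y)=y$ for $y\le\epsilon$ and $\phi_\epsilon(y)=\epsilon+(y-\epsilon)/(1+y-\epsilon)$ for $y>\epsilon$. Negative eigenvalues are kept, so that the many small eigenvalues created by noise cancel in the trace.

**Theorem 2.** *Let $8\le\kappa\le K$ and $\Lambda=\ln(NK)$.*

(a) *On $\kappa$-flat systems, Eq. (2) has relative error $O(\epsilon)$ provided that $S_0\ge2$ and*
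$$N\ge C\epsilon^{-2}\Lambda\,\kappa S,\qquad NS_0^2\ge C\epsilon^{-6}\Lambda^2KS^2 .$$

(b) *Any estimator that finds $C_T$ to 10% on $\kappa$-flat systems from a data set of shape $(N,S_0)$ needs*
$$N\ge c\,\kappa S,\qquad NS_0^2\ge c\,KS^2 .$$

(c) *If $K\ge C$ and $S\ge C\ln^2K$, additive error $K/100$ on balanced systems from such a data set needs $N\ge cKS/\ln K$ and $NS_0^2\ge cKS^2/\ln^4K$.*

Up to logarithms, the data therefore determine the capacity curve as far as

$$
S_{\max}=\min\Big\{N/\kappa,\ S_0\sqrt{N/K}\Big\}.\tag{3}
$$

Multiplying the two conditions in (b) gives $NS_0\ge c\sqrt{\kappa K}\,S^{3/2}$. Part (a) attains this total, up to logarithms, at $N\approx\kappa S$ and $S_0\approx\sqrt{KS/\kappa}$.

### D. Fixed shot number: an exact staircase

For fixed $S$, a large capacity can be detected with far fewer than $K$ shots. Set $R_0=\infty$ and

$$
R_m=\coth^2\!\big(m\operatorname{artanh}S^{-1/2}\big),\qquad m\ge1.\tag{4}
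$$

These numbers decrease to 1, beginning with $R_1=S$ and $R_2=(S+1)^2/(4S)$.

**Theorem 3.** *Fix $S$, $m\ge1$ and $R$ with $R_m<R<R_{m-1}$. There is a constant $r_0$ such that, for $r_0\le r\le K/r_0$, distinguishing balanced systems with $C_T\le r$ from those with $C_T\ge Rr$ takes*
$$\Theta\big(Kr^{-1/m}\big)$$
*shots. The constants depend only on $S$ and $R$. The upper bound uses two shots per random input. The lower bound counts distinct inputs and holds even if each reveals $\boldsymbol x(u)$ exactly.*

A budget of order $Kr^{-1/m}$ is what it takes to estimate the first $m$ spectral moments of $\mathbf A$ at the scale $r$. These moments fix $C_T$ within the factor $R_m$, and no better. For example, take $S=2$ and $r$ a small fixed fraction of $K$. The cost is constant for $R>2$, of order $K^{1/2}$ for $9/8<R<2$, and of order $K^{2/3}$ for $50/49<R<9/8$.

## III. Consequences for Quantum Systems

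For $L$ qubits measured in the computational basis, $K=2^L$. The worst-case numbers of shots for 10% accuracy are as follows, up to logarithmic factors.

| Systems | Any protocol | Best data set of shape $(N,S_0)$ |
|---|---|---|
| Balanced | $2^LS$ | $2^LS^{3/2}$ |
| 8-flat, $S\ge K\ln^3K$ | $2^LS$ | $2^{L/2}S^{3/2}$ |
| 8-flat, $S\le K$ | at most $2^{L/2}S^{3/2}$ | $2^{L/2}S^{3/2}$ |

Model-free measurement of the REC is thus efficient in $K$ and $S$, but its worst-case cost is exponential in $L$. The natural design $S_0=S$ costs at least $cKS^2$ shots on balanced systems. Choosing $S_0\approx\sqrt S$ saves a factor of about $\sqrt S$, and adaptive allocation saves another.

Extrapolation beyond the recorded number of shots, as practiced in Ref. [2], is legitimate within the range given by Eq. (3). In the worst case, reaching $S=\lambda S_0$ requires at least of order $\lambda^2K$ inputs, whatever bias correction is used.

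Theorem 3 also limits surrogates. The collision statistic $\mathrm{Tr}\,\mathbf A$ determines $C_T$ within a factor $S$. For fixed $S$ and $r$ a small fixed fraction of $K$, any fixed improvement on that factor requires $\Omega(\sqrt K)$ inputs. This bound grants full knowledge of $\boldsymbol x(u)$, and hence of the state $\sum_k\sqrt{x_k(u)}\,|k\rangle$. It therefore also covers SWAP tests and other joint measurements on states prepared from classical inputs.

## IV. Discussion

We have determined the black-box cost of measuring the REC of balanced systems up to logarithms, and up to constants for the decision problem at fixed $S$. The estimation procedure of Ref. [2] can be improved by a polynomial factor in $S$, and the lower bounds show that little further improvement is possible in the worst case.

The hard systems depend irregularly on $u$, and we do not claim that they have short circuits. Prior knowledge can reduce the cost. The smooth one-dimensional encodings of Ref. [2], for example, allow nearby inputs to be pooled. Our bounds show that a method that scales better on large devices must use some restriction on the system beyond balance.

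We have not determined the optimal logarithms, the optimal dependence on $\epsilon$, or the cost exactly at the thresholds $R=R_m$. We also leave open whether adaptivity improves the last row of the table.

## Appendix A: Notation and standard tools

The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator (or Euclidean), Frobenius and trace norms. We write $\|\boldsymbol v\|_{\mathbf Q}^2=\boldsymbol v^T\mathbf Q\boldsymbol v$, $\mu(f)=\int f\,d\mu$, and TV for total variation distance. The symbol $\lesssim$ hides an absolute constant. On $[0,\infty)$ the function $f$ is increasing, concave and $S$-Lipschitz.

Besides the usual scalar concentration inequalities and Weyl's inequalities, we use three facts.

*Matrix Bernstein* [18, Theorem 1.6]. Let $\mathbf Z_i$ be independent $d_1\times d_2$ matrices with $\|\mathbf Z_i\|\le\tau$. Suppose $\|\sum\mathbb E\mathbf Z_i\mathbf Z_i^T\|$ and $\|\sum\mathbb E\mathbf Z_i^T\mathbf Z_i\|$ are at most $v$. Then $\|\sum(\mathbf Z_i-\mathbb E\mathbf Z_i)\|\le2\sqrt{vz}+2\tau z$, except with probability at most $(d_1+d_2)e^{-z}$.

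*Mirsky's inequalities* [19]. Ordered singular values are 1-Lipschitz from $\|\cdot\|_F$ to $\ell_2$. Ordered eigenvalues of symmetric matrices are 1-Lipschitz from $\|\cdot\|_1$ to $\ell_1$.

*Random signs* [20, Theorem 5.39]. If $\boldsymbol\Sigma$ is a $d\times h$ matrix of independent uniform signs and $h\le cd$, the spectrum of $\boldsymbol\Sigma^T\boldsymbol\Sigma/d$ lies in $[1/2,2]$ except with probability at most $2e^{-cd}$.

## Appendix B: Chebyshev approximation and matching moments

**Lemma 1.** *Let $m\ge1$, $0\le a<b\le1$ and $\chi=[1+(S-1)b]/[1+(S-1)a]$. Define $\eta\in(0,1)$ by*
$$\frac{1+\eta}{1-\eta}=\coth^2\big(m\operatorname{artanh}\chi^{-1/2}\big).$$

(i) *Some polynomial $q$ of degree at most $m$ satisfies $q(0)=0$ and $|q-f|\le\eta f$ on $[a,b]$.*

(ii) *If $a>0$, there are finitely supported probability laws $\mu_0,\mu_1$ on $[0,b]$ with equal moments up to order $m$, such that*
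$$\mu_1(f)=\frac{1+\eta}{1-\eta}\,\mu_0(f),\qquad\mu_1(f)\ge f(a)/2 .$$

*Proof.* Let $y(t)=(a+b-2t)/(b-a)$, and let $T_m$ be the Chebyshev polynomial. At the pole $t=-1/(S-1)$ of $f$,
$$y=\frac{\chi+1}{\chi-1}=\cosh\big(2\operatorname{artanh}\chi^{-1/2}\big),$$
so $T_m(y)=1/\eta$ there. The pole therefore cancels in $q(t)=f(t)[1-\eta T_m(y(t))]$. Since $|T_m|\le1$ on $[-1,1]$, this proves (i).

For (ii), define $t_j$ by $y(t_j)=\cos(j\pi/m)$, for $0\le j\le m$. Let $w_0=w_m=1/2$ and $w_j=1$ otherwise. Discrete cosine orthogonality gives $\sum_j(-1)^jw_jP(t_j)=0$ for every polynomial $P$ of degree less than $m$.

Put $Z=\sum_jw_j/t_j$. Let $\mu_1$ give mass $w_j/(Zt_j)$ to $t_j$ for even $j$, and let $\mu_0$ do the same for odd $j$. Each law puts its remaining mass at 0. Their moments agree up to order $m$, so
$$(1-\eta)\mu_1(f)=\mu_1(q)=\mu_0(q)=(1+\eta)\mu_0(f).$$
Their masses on $[a,b]$ sum to 1, so $2\mu_1(f)\ge\mu_0(f)+\mu_1(f)\ge f(a)$. ∎

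**Corollary 2.** *Let $0<\vartheta<1$ and $b=8m^2/(\vartheta S)\le1$. There are finitely supported laws on $[0,b]$ with equal moments up to order $m$, with $\mu_0(f)\le\vartheta$ and $\mu_1(f)\ge1/4$.*

*Proof.* Take $a=1/S$. Then $f(a)\ge1/2$ and $\chi\ge Sb/2=4m^2/\vartheta$, so $m\operatorname{artanh}\chi^{-1/2}\le\sqrt\vartheta$. Now use $\coth z\ge1/z$ and $\mu_1(f)\le1$. ∎

## Appendix C: Lower bounds on the number of inputs

### 1. Removing the information in the input labels

Each lower bound uses two priors on systems. With probability at least $0.99$ under each, the capacities are separated enough that a correct answer identifies the prior. No protocol can then succeed if the two transcript laws are within TV distance $0.2$.

We specify a system only through the law of $\boldsymbol x(u)$, and treat each new input as an independent draw from that law. To justify this, note that each of our priors involves finitely many finitely supported laws. In each law, either the probabilities or the values of $\boldsymbol x$ are rational. In the second case the balanced choices of probabilities form a rational polytope. We may then make the probabilities rational, with an arbitrarily small change in $C_T$ and in the transcript law.

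Now cut $[-1,1]$ into $M$ equal cells. Assign the values of $\boldsymbol x$ to the cells in the right proportions and in uniformly random order. Any adaptive choice of $N$ distinct cells gives sampling without replacement, which is within TV distance $N^2/M$ of independent sampling. Random inputs fall in distinct cells except with probability at most $N^2/M$. Take $M$ large.

### 2. Block systems

Form $h$ disjoint blocks, each made of $B$ groups of $g$ outcomes, with $hBg\le K/2$. Fix $t_1,\dots,t_h\in[0,1]$. An input belongs to block $j$ with probability $Bg/K$. Given this, it is *sharp* with probability $t_j$, and its output is then uniform on one uniformly chosen group of the block. Otherwise its output is uniform on the whole block. Inputs in no block have output uniform on the remaining outcomes.

This system is balanced. On block $j$,
$$\mathbf A=t_j\boldsymbol\Pi+(1-t_j)\boldsymbol\Pi',$$
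where $\boldsymbol\Pi$ projects onto vectors constant on each group and $\boldsymbol\Pi'$ onto vectors constant on the block. Hence

$$
C_T=1+h+(B-1)\sum_jf(t_j).\tag{C1}
$$

**Lemma 3.** *Let $\mu_0,\mu_1$ be laws on $[0,b]$, $b\le1$, with equal moments up to order $m\ge0$. Draw all $t_j$ independently from $\mu_0$, or all from $\mu_1$. The two resulting laws of $(\boldsymbol x(u_1),\dots,\boldsymbol x(u_N))$ satisfy*
$$\mathrm{TV}\le h\left(\frac{eNbBg}{(m+1)K}\right)^{m+1}.$$

*Proof.* Mark each input of a block with probability $b$, and make a marked input sharp with probability $t_j/b$. Block memberships and marks are independent of the $t_j$. Condition on them, and suppose no block has more than $m$ marked inputs. The probability of any pattern of sharp inputs is then a product over blocks of averages of polynomials of degree at most $m$. It is therefore the same under both priors. Some block has more than $m$ marked inputs with probability at most $h\binom N{m+1}(bBg/K)^{m+1}$. ∎

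### 3. Applications

*First bounds in Theorems 1(b) and 2(b).* Take $h=1$, $B=2$ and $g=\lceil K/\kappa\rceil\le2K/\kappa$. The system is $\kappa$-flat. Let $\mu_0$ and $\mu_1$ be point masses at $0$ and $b=1/S$, with $m=0$. By Eq. (C1), the capacities are $2$ and at least $5/2$, which 10% accuracy distinguishes. Lemma 3 gives $\mathrm{TV}\le4eN/(\kappa S)$, so $N\ge c\kappa S$. Theorem 1(b) is the case $\kappa=K$.

*Second bound in Theorem 1(b), and first bound in Theorem 2(c).* Take $h=\lfloor K/4\rfloor$, $B=2$ and $g=1$. Use Corollary 2 with $\vartheta=1/8$ and $m=\lceil2\ln K\rceil$. By Hoeffding's inequality, with probability $0.99$ the sum $\sum_jf(t_j)$ is at most $0.135h$ under $\mu_0$ and at least $0.24h$ under $\mu_1$. The gap exceeds $K/50$. If $N\le KS/(128e^2m)$, Lemma 3 gives $\mathrm{TV}\le he^{-m-1}\le1/K$.

*Lower bound in Theorem 3.* There are laws on $[0,1]$ with equal moments up to order $m-1$ and $\mu_1(f)>R\mu_0(f)$. For $m=1$ take point masses at 0 and 1. For $m\ge2$ apply Lemma 1(ii) with $m-1$ in place of $m$, with $b=1$ and with $a$ small, since $\chi\to S$ as $a\to0$.

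Fix $B$ so large that $\gamma_i=1+(B-1)\mu_i(f)$ satisfy $\gamma_1>R\gamma_0$. Choose $\gamma\in(\gamma_0,\gamma_1/R)$, and set $h=\lfloor r/\gamma\rfloor$ and $g=1$. For large $r_0$ we have $hB\le K/2$. Equation (C1) and the law of large numbers give $C_T\le r$ under $\mu_0$ and $C_T\ge Rr$ under $\mu_1$, each with probability $0.99$. Lemma 3 bounds the TV distance by $h(eNB/(mK))^m$. This is below $0.1$ unless $N=\Omega(Kr^{-1/m})$. ∎

## Appendix D: Lower bounds on the number of shots

### 1. A weak modulation is hidden from adaptive protocols

**Lemma 4.** *Fix numbers $\psi_{ik}\in[-1/2,1/2]$ for $i\le n$ and $k\le d$. Let $\sigma_k,\xi_i$ be independent uniform signs. Draw $t$ from $\mu_0$ or $\mu_1$, two laws on $[0,b]$, $b\le1/4$, with equal moments up to order $m\ge0$. A query to $i$ returns a uniform $k$ and a sign $y$ with mean $\psi_{ik}+\sqrt t\,\sigma_k\xi_i$.*

*Suppose an adaptive protocol makes at most $n$ queries, and at most $n_0$ to any one $i$. If $\lambda=b\sqrt{8nn_0/d}\le1/2$, its two transcript laws satisfy $\mathrm{TV}\le\lambda^{m+1}$.*

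*Proof.* Let $\mathbb E_*$ denote expectation over the transcript when $t=0$. Write $\omega=(\sigma,\xi)$ and $\theta=\sqrt t$. Given $\omega$, the likelihood ratio with respect to $t=0$ is
$$\mathcal L_\theta(\omega)=\prod_{\text{queries}}(1+\theta\sigma_k\xi_i\zeta),\qquad\zeta=\frac y{1+y\psi_{ik}} .$$
Given the past and $k$, we have $\mathbb E_*\zeta=0$ and $\mathbb E_*\zeta^2=(1-\psi_{ik}^2)^{-1}\le4/3$.

Now let $\theta$ be complex with $|\theta|^2=b/\lambda$, and put $w=4|\theta|^2/3$. Let $\omega'$ be an independent copy of $\omega$, and let $\varrho=d^{-1}\sum_k\sigma_k\sigma_k'$. For a polynomial $W$ in the variables $\sigma_k\sigma_k'$ and $\xi_i\xi_i'$, define
$$\Phi[W]=\mathbb E_{\omega,\omega'}\big[\mathcal L_\theta(\omega)\overline{\mathcal L_\theta(\omega')}\,W\big].$$
For a monomial $W$ this is a squared modulus. Hence $\Phi[W]$ cannot decrease when coefficients of $W$ increase.

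When $\nu$ queries remain in total and $\nu_i$ remain allowed at $i$, use
$$W=(1+n_0w^2\varrho^2)^{\nu}\prod_i(1+\nu_iw\varrho\,\xi_i\xi_i').$$
In conditional expectation, a query to $i$ multiplies $\mathcal L_\theta(\omega)\overline{\mathcal L_\theta(\omega')}$ by
$$1+|\theta|^2\xi_i\xi_i'\,\frac1d\sum_k\frac{\sigma_k\sigma_k'}{1-\psi_{ik}^2}.$$
The coefficients of this factor are at most those of $1+z$, where $z=w\varrho\,\xi_i\xi_i'$. Moreover $z^2=w^2\varrho^2$, and
$$(1+\nu_iz)(1+n_0z^2)-(1+z)\big(1+(\nu_i-1)z\big)=(n_0-\nu_i+1)z^2+n_0\nu_iz^3$$
has nonnegative coefficients. So $\Phi[W]$ is a supermartingale, whichever $i$ the protocol chooses.

At the end, $\Phi[W]\ge\Phi[1]=|\mathbb E_\omega\mathcal L_\theta|^2$. At the start, since $nn_0w^2=2d/9$,
$$\Phi[W]=\mathbb E(1+n_0w^2\varrho^2)^n\le\mathbb Ee^{2d\varrho^2/9}\le(1-4/9)^{-1/2}<2 .$$
Here we used that the even moments of $\sqrt d\,\varrho$ are at most those of a standard Gaussian.

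The symmetry $\sigma\to-\sigma$ gives $\mathbb E_\omega\mathcal L_\theta=\sum_jL_j\theta^{2j}$, with real coefficients $L_j$ depending on the transcript. Averaging over the phase of $\theta$ yields $\sum_j\mathbb E_*[L_j^2](b/\lambda)^{2j}\le2$. The terms $j\le m$ cancel between the two priors. By Cauchy–Schwarz,
$$\mathrm{TV}\le\frac12\sum_{j>m}b^j\,\mathbb E_*|L_j|\le\frac{\lambda^{m+1}}{\sqrt{2(1-\lambda^2)}}\le\lambda^{m+1}.\qquad∎$$

### 2. Equal numbers of shots

Label the outcomes by $(k,y)$, with $k\le K/2$ and $y=\pm1$.

*Second bound in Theorem 2(b).* Attach a uniform sign $\xi$ to each input, and set $x_{k,y}=(1+y\sqrt t\,\sigma_k\xi)/K$. This system is 2-flat and has $C_T=1+f(t)$. The choices $t=0$ and $t=1/(2S)$ give capacities $1$ and at least $4/3$. Apply Lemma 4 with $\psi=0$, $d=K/2$, $m=0$, $n=NS_0$ and $n_0=S_0$. Then $\lambda=2(S_0/S)\sqrt{N/K}$, and success requires $\lambda\ge c$.

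*Second bound in Theorem 2(c).* Attach to each input a uniform index $k$ and a uniform sign $\xi$. Its outcome is $(k,y)$, where $y$ has mean $\xi\sqrt{t_k}$. This system is balanced, with $C_T=K/2+\sum_kf(t_k)$. Draw the $t_k$ using Corollary 2 with $\vartheta=1/8$ and $m=\lceil2\ln K\rceil$. As in Appendix C, the capacities are separated by more than $K/50$.

We already know that $N\ge cKS/\ln K$. Since $S\ge C\ln^2K$, a Chernoff bound shows that every $k$ receives at most $4N/K$ inputs, with probability at least $0.99$. Given the assignment, the indices $k$ are independent experiments. Apply Lemma 4 to each with $d=1$, so that $\lambda^2\le32b^2NS_0^2/K$. If $NS_0^2\le cKS^2/\ln^4K$, then $\lambda\le1/2$. The total TV distance is then at most $0.01+K2^{-m-2}<0.1$. ∎

### 3. Proof of Theorem 1(c)

The idea is to build the limit $n_0$ of Lemma 4 into the system itself. Let $d=K/2$, $h=\lfloor c_0K\rfloor$ for a small constant $c_0$, and $n_0=\lceil100KS/h\rceil$. Use Corollary 2 with $\vartheta=1/100$ and $m=\lceil2\ln K\rceil$ to draw $t_1,\dots,t_h$. Also draw independent uniform signs $\sigma_{jk}$.

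*Construction.* An input of the *parent* system carries uniform signs $\xi_1,\dots,\xi_h$. Set
$$\psi_k=\sum_j\sqrt{t_j}\,\sigma_{jk}\xi_j,\qquad x_{k,y}=\frac{1+y\psi_k}K,$$
but reset $\psi$ to zero if some $|\psi_k|>1$.

An input of the *final* system carries a record of $n_0$ parent shots, all taken at one random parent input. Its output distribution is the histogram of this record. We reset it to uniform if some $k$ occurs more than $2n_0/d$ times.

The recorded values of $k$ are independent and uniform, and flipping all the $y$ preserves the law of the record. Hence the final system is balanced, and it is 4-flat by construction.

The hypothesis on $S$ gives $S/\ln(KS)\ge(K\ln^2K)/3$. For small $c_0$ it follows that $8hb\le1/(10\ln(KS))$. By Hoeffding's inequality, any fixed subsum of $\psi_k$ exceeds $1/2$ in modulus with probability at most $2(KS)^{-10}$. By Chernoff's bound, the second reset has probability at most $de^{-n_0/(3d)}\le d(KS)^{-10}$.

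*Capacity.* Without resets, the parent has
$$\mathbf A_0=\frac{\mathbf 1\mathbf 1^T}K+\sum_jt_j\boldsymbol v_j\boldsymbol v_j^T,\qquad(\boldsymbol v_j)_{k,y}=\frac{y\sigma_{jk}}{\sqrt K}.$$
Passing to histograms replaces a matrix $\mathbf A$ by $\mathbf A+(\mathbf I-\mathbf A)/n_0$, a change of trace norm at most $K/n_0$. Each reset changes the matrix in trace norm by at most $K^2$ times its probability. Since $f$ is $S$-Lipschitz,
$$|C_T-\mathrm{Tr}f(\mathbf A_0)|\le h/100+1 .$$

The $\boldsymbol v_j$ are orthogonal to $\mathbf 1$, and with high probability their Gram matrix has spectrum in $[1/2,2]$. Then $\mathrm{Tr}f(\mathbf A_0)-1$ is within a factor 2 of $\sum_jf(t_j)$. With high probability this sum is at most $h/80$ under $\mu_0$ and at least $h/5$ under $\mu_1$. For large $K$ we obtain $C_T\le0.04h$ and $C_T\ge0.09h$ respectively, each with probability $0.99$.

*Indistinguishability.* Consider a protocol with $n\le KS$ shots. Unless the second reset occurs, a shot reads a uniformly random position of the record. Generate each position only when it is first read. This simulates the protocol using at most $n$ parent shots, and at most $n_0$ per input.

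Change the law of $t_j$ from $\mu_0$ to $\mu_1$ for one $j$ at a time. At step $j$, condition on all variables belonging to the other components, including their signs at the $n$ inputs. Except with probability $2nd(KS)^{-10}$, all their sums $\psi_{ik}$ lie in $[-1/2,1/2]$. In that case the first reset does not occur and Lemma 4 applies.

Since $n_0=O(S)$ and $b=O(m^2/S)$, we have $\lambda\le1/2$ whenever $n\le cKS/\ln^4K$. The total TV distance is then at most $h2^{-m-1}+O((KS)^{-7})<0.1$. ∎

## Appendix E: The adaptive protocol

We prove Theorem 1(a) with errors $O(\epsilon)$, which suffices after rescaling $\epsilon$. Here $\Lambda=\ln(K_*S/\epsilon)$. Put
$$\mathbf H_s=K_*\big(\mathbf D+(s-1)\mathbf G\big).$$
Then $\mathbf I\preceq\mathbf H_s\preceq\mathbf H_{s'}\preceq2\mathbf H_s$ for $s\le s'\le2s$. The histogram $\bar{\boldsymbol X}_s$ of $s$ shots at a random input satisfies $\mathbb E[\bar{\boldsymbol X}_s\bar{\boldsymbol X}_s^T]=\mathbf H_s/(K_*s)$.

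Since $\mathbb E\|\bar{\boldsymbol X}_j-\boldsymbol x\|\le j^{-1/2}$, McDiarmid's inequality gives, for each fixed $j$ and $\ell\ge1$,

$$
\|\bar{\boldsymbol X}_j-\boldsymbol x\|^2\le\ell/j\tag{E1}
$$

except with probability $e^{-(\sqrt\ell-1)^2}$. Choose $\ell=O(\Lambda)$ so that this probability is below $1/S$ and negligible after a union bound over all trials below.

### 1. One trial

Suppose we know $\mathbf Q$ with $\frac16\mathbf H_s^{-1}\preceq\mathbf Q\preceq\mathbf H_s^{-1}$. In particular $\mathbf Q\preceq\mathbf I$. An *ideal trial* draws a random input, its histogram $\bar{\boldsymbol X}_s$, and a uniform $U\in(0,1)$. It accepts if
$$U\le\pi:=\min\{1,\ \|\bar{\boldsymbol X}_s\|_{\mathbf Q}^2+\ell/s\}.$$

The actual trial draws $U$ first and sets $j=\lceil100\ell/U\rceil$. If $j<s$, it takes the first $j$ shots and rejects at once if $\|\bar{\boldsymbol X}_j\|_{\mathbf Q}\le\sqrt U/2$. In all other cases it completes the ideal trial.

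Suppose $j<s$ and Eq. (E1) holds for both $j$ and $s$. Both histograms are then within $\sqrt U/10$ of $\boldsymbol x$. An early rejection implies $\pi\le0.49U+0.01U<U$, so it agrees with the ideal trial. Continuing implies $U\le7\|\boldsymbol x\|_{\mathbf Q}^2$, which has probability at most
$$7\,\mathrm{Tr}(\mathbf G\mathbf H_s^{-1})\le\frac{7K}{K_*s}\le\frac7s .$$
Also $\mathbb E\min(j,s)\le1+100\ell(1+\ln s)$. A trial therefore costs $O(\Lambda^2)$ shots in expectation. From now on we analyze ideal trials.

### 2. Estimating the matrices

Run $T=\lceil C\epsilon^{-2}K_*s\Lambda\rceil$ trials and set
$$\hat{\mathbf H}_s=\frac{K_*s}T\sum_{\text{accepted}}\frac{\bar{\boldsymbol X}_s\bar{\boldsymbol X}_s^T}\pi .$$
After conjugation by $\mathbf H_s^{-1/2}$, the terms are positive semidefinite, have norm at most $6K_*s/T$, and have means summing to $\mathbf I$. Matrix Bernstein gives
$$(1-\epsilon)\mathbf H_s\preceq\hat{\mathbf H}_s\preceq(1+\epsilon)\mathbf H_s$$
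except with negligible probability. Thus $\mathbf Q=\frac14\hat{\mathbf H}_s^{-1}$ is valid at every level $s'\in[s,2s]$.

At $s=1$ we always have $\pi=1$, and no $\mathbf Q$ is needed. We pass through the levels $s=1,2,4,\dots$ and finish at $S$, at expected cost $O(\epsilon^{-2}K_*S\Lambda^3)$.

By the min–max principle, the generalized eigenvalues of $(\hat{\mathbf H}_S,\hat{\mathbf H}_1)$ approximate $h_k=1+(S-1)\alpha_k$ to relative error $O(\epsilon)$. This gives each $f(\alpha_k)=\frac S{S-1}(1-1/h_k)$ to additive error $O(\epsilon)$.

### 3. Estimating the capacity

Run $T$ further trials at $s=S$ with $\mathbf Q=\frac14\hat{\mathbf H}_S^{-1}$. On acceptance, take two fresh $S$-shot histograms $\bar{\boldsymbol X}',\bar{\boldsymbol X}''$ at the same input and record $Z=\bar{\boldsymbol X}'^T\mathbf Q\bar{\boldsymbol X}''/\pi$. Otherwise record $Z=0$. Since $\mathbb E\pi\le(1+\ell)/S$, the extra expected cost per trial is $O(\Lambda)$. The mean satisfies
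$$4K_*S\,\mathbb EZ=4K_*S\,\mathrm{Tr}(\mathbf G\mathbf Q)=(1\pm O(\epsilon))\,C_T .$$

For the variance, use $\mathbb E[\bar{\boldsymbol X}'\bar{\boldsymbol X}'^T\mid u]\preceq\boldsymbol x\boldsymbol x^T+\mathrm{diag}(\boldsymbol x)/S$ and $\mathbf Q\preceq(K_*\mathbf D)^{-1}\preceq\mathbf I$. These give
$$\mathbb E[Z^2\mid u]\le\mathbb E[\pi^{-1}\mid u]\left(2\|\boldsymbol x\|_{\mathbf Q}^4+\frac2{S^2}\sum_k\frac{x_k^2}{K_*\mathbf D_{kk}}\right).$$
We always have $\pi\ge1/S$, and under Eq. (E1) we have $\|\boldsymbol x\|_{\mathbf Q}^2\le2\pi$. Hence $\|\boldsymbol x\|_{\mathbf Q}^2\,\mathbb E[\pi^{-1}\mid u]\le3$, and
$$\mathbb EZ^2\le6\,\mathrm{Tr}(\mathbf G\mathbf Q)+\frac{2\sum_k\alpha_k}{K_*S}\le\frac{8C_T}{K_*S}.$$

By Chebyshev's inequality and $C_T\ge1$, the sample mean of $4K_*SZ$ has relative error $O(\epsilon)$ with probability $0.99$. Finally, stop the protocol if it exceeds a large constant multiple of its expected cost bound. By Markov's inequality this fixes the budget while keeping the success probability above $3/4$. ∎

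## Appendix F: The equal-shot estimator

We prove Theorem 2(a), with $\Lambda=\ln(NK)$. Constants are chosen so that all the events below hold together with probability at least $3/4$.

### 1. Sampling the inputs

Let $\mathbf A_N=(K/N)\sum_n\boldsymbol x(u_n)\boldsymbol x(u_n)^T$, $\mathbf H=\mathbf I+(S-1)\mathbf A$ and $\mathbf H_N=\mathbf I+(S-1)\mathbf A_N$. Since $K\|\boldsymbol x\|^2\le\kappa$, matrix Bernstein with $\tau,v\le\kappa S/N$ gives
$$\|\mathbf H^{-1/2}(\mathbf H_N-\mathbf H)\mathbf H^{-1/2}\|\le\epsilon .$$
Moreover, $S\,\mathrm{Tr}(\mathbf A_N\mathbf H^{-1})$ is an average of $N$ independent variables in $[0,\kappa S]$ with mean $C_T$. Its variance is at most $\kappa SC_T/N$. Therefore

$$
\mathrm{Tr}f(\mathbf A_N)=S\,\mathrm{Tr}(\mathbf A_N\mathbf H_N^{-1})=(1\pm O(\epsilon))\,C_T.\tag{F1}
$$

A Chernoff bound also gives $\sum_nx_k(u_n)\le2N/K$ for every $k$.

Condition on such inputs, and let $\mathbf F=\mathbb E\hat{\mathbf F}_1$. It is a $d_1\times d_2$ matrix with $\gamma=\sqrt{d_2/d_1}\ge1$. In either orientation, its row sums are at most $2\gamma$ and its column sums are at most $2/\gamma$. Thus $F_{ik}\le2$ and $\|\mathbf F\|\le2$.

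For $y\ge0$ we have $\phi_0(y)=y/(1+y)$. Put $\tilde{\mathbf F}=\sqrt{S-1}\,\mathbf F$ and
$$\Gamma=\mathrm{Tr}\,\phi_0(\tilde{\mathbf F}\tilde{\mathbf F}^T)=\frac{S-1}S\,\mathrm{Tr}f(\mathbf A_N).$$
Then $\Gamma\gtrsim1$ and $\|\mathbf F\|_F^2\le5\Gamma$. It remains to show that $\mathrm{Tr}\,\phi_\epsilon(\hat{\mathbf M})=(1\pm O(\epsilon))\Gamma$.

### 2. The shot noise

Let $\Delta=\sqrt{K/N}/\lfloor S_0/2\rfloor$ and $\delta=S\Lambda\Delta$. By hypothesis $\delta\le c\epsilon^3$. Each $\hat{\mathbf F}_a$ is a sum of independent terms $\Delta\boldsymbol e_i\boldsymbol e_k^T$, and the expected number of terms at $(i,k)$ is $F_{ik}/\Delta$. Put $\mathbf E_a=\hat{\mathbf F}_a-\mathbf F$. For any linear map $\Psi$ into a Euclidean space,

$$
\mathbb E\|\Psi(\mathbf E_a)\|^2\le\Delta\sum_{i,k}F_{ik}\|\Psi(\boldsymbol e_i\boldsymbol e_k^T)\|^2.\tag{F2}
$$

Apply matrix Bernstein with $z=10\Lambda$ to $\mathbf E_2$, to each of its columns, and to the vectorization of $\mathbf E_2\,\mathrm{diag}(F_{i1},\dots,F_{id_2})^{1/2}$ for each $i$. The variance parameters are at most $2\gamma\Delta$, $2\Delta$ and $4\Delta$, and in each case $\tau\le2\Delta$. Since $\Lambda\Delta\le1$,
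$$\|\mathbf E_2\|^2\lesssim\gamma\Lambda\Delta,\qquad\|\mathbf E_2\boldsymbol e_k\|^2\lesssim\Lambda\Delta,\qquad\sum_kF_{ik}\|\mathbf E_2\boldsymbol e_k\|^2\lesssim\Lambda\Delta .$$

Given $\mathbf E_2$, the product $\mathbf E_1\mathbf E_2^T$ is a centered sum of independent terms $\Delta\boldsymbol e_i(\mathbf E_2\boldsymbol e_k)^T$. For these, $\tau\lesssim\Delta$ and
$$v\le\Delta\max\Big\{\max_i\sum_kF_{ik}\|\mathbf E_2\boldsymbol e_k\|^2,\ \frac2\gamma\|\mathbf E_2\|^2\Big\}\lesssim\Lambda\Delta^2 .$$
So $\|\mathbf E_1\mathbf E_2^T\|\lesssim\Lambda\Delta$. Two applications of Eq. (F2) also give $\mathbb E(\mathrm{Tr}\,\mathbf E_1\mathbf E_2^T)^2\le\Delta^2\|\mathbf F\|_F^2$. Hence $\mathbf Y=\frac{S-1}2(\mathbf E_1\mathbf E_2^T+\mathbf E_2\mathbf E_1^T)$ satisfies

$$
\|\mathbf Y\|\lesssim\delta,\qquad|\mathrm{Tr}\,\mathbf Y|\lesssim\delta\sqrt\Gamma.\tag{F3}
$$

Let $\mathbf J=\frac12\sqrt{S-1}\,(\mathbf E_1+\mathbf E_2)$. Let $\mathbf P$ project onto the right singular vectors of $\tilde{\mathbf F}$ with singular value above 1, and put $\mathbf T=(\mathbf I-\mathbf P)\tilde{\mathbf F}^T$. Both $\|\mathbf P\|_F^2$ and $\|\mathbf T\|_F^2$ are at most $2\Gamma$. Define
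$$\mathbf B=(\tilde{\mathbf F}+\mathbf J\mathbf P)(\tilde{\mathbf F}+\mathbf J\mathbf P)^T,\qquad\mathbf X=\mathbf J\mathbf T+\mathbf T^T\mathbf J^T .$$
Expanding the products gives
$$\hat{\mathbf M}=\mathbf B+\mathbf X+\mathbf Y-\mathbf J\mathbf P\mathbf J^T .$$
The entries and column sums of $\mathbf F$ are at most 2, so Eq. (F2) and Markov's inequality give

$$
\|\mathbf J\mathbf P\|_F^2+\|\mathbf X\|_F^2+(\mathrm{Tr}\,\mathbf X)^2\lesssim\delta\Gamma.\tag{F4}
$$

### 3. The trace

First consider $\mathbf B$. The map $s\mapsto\sqrt{\phi_0(s^2)}$ is 1-Lipschitz, so Mirsky's inequality gives
$$\big|\sqrt{\mathrm{Tr}\,\phi_0(\mathbf B)}-\sqrt\Gamma\big|\le\|\mathbf J\mathbf P\|_F .$$
Comparing derivatives shows $\phi_0\le\phi_\epsilon\le(1+\epsilon)^2\phi_0$ on $[0,\infty)$. Hence $\mathrm{Tr}\,\phi_\epsilon(\mathbf B)=(1\pm O(\epsilon))\Gamma$.

Next, $\phi_\epsilon$ is continuously differentiable, so
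$$\mathrm{Tr}\,\phi_\epsilon(\mathbf B+\mathbf X+\mathbf Y)-\mathrm{Tr}\,\phi_\epsilon(\mathbf B)=\mathrm{Tr}(\mathbf X+\mathbf Y)-\int_0^1\mathrm{Tr}[\mathbf W_t(\mathbf X+\mathbf Y)]\,dt,$$
where $\mathbf W_t=(1-\phi_\epsilon')(\mathbf B+t\mathbf X+t\mathbf Y)$ lies between $0$ and $\mathbf I$.

The rank of $\mathbf W_t$ is the number of eigenvalues of $\mathbf B+t\mathbf X+t\mathbf Y$ above $\epsilon$. Since $\|\mathbf Y\|\le\epsilon/3$, Weyl's inequalities bound it by the total number of eigenvalues of $\mathbf B$ and of $\mathbf X$ above $\epsilon/3$. This is $O(\Gamma/\epsilon+\delta\Gamma/\epsilon^2)=O(\Gamma/\epsilon)$. By Eqs. (F3) and (F4), the displayed difference has magnitude
$$\lesssim\sqrt{\delta\Gamma}+\sqrt{\Gamma/\epsilon}\,\sqrt{\delta\Gamma}+\delta\Gamma/\epsilon\lesssim\epsilon\Gamma .$$

Finally, $\phi_\epsilon$ is 1-Lipschitz, so subtracting $\mathbf J\mathbf P\mathbf J^T$ changes the trace by at most $\|\mathbf J\mathbf P\|_F^2\lesssim\delta\Gamma$. Together with Eq. (F1), this proves Theorem 2(a). ∎

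## Appendix G: Two shots per input

We prove the upper bound in Theorem 3. Take $m$ independent batches of $n$ random inputs, and record two outcomes $k,k'$ at each input. For batch $i$ let $\hat{\mathbf A}_i=(K/n)\sum\boldsymbol e_k\boldsymbol e_{k'}^T$. Its mean is $\mathbf A$, and for matrix positions $e,e'$,
$$\mathbb E[(\hat{\mathbf A}_i)_e(\hat{\mathbf A}_i)_{e'}]\le A_eA_{e'}+\frac Kn\,A_e\,\delta_{ee'} .$$
For $j\le m$, the statistic $\hat a_j=\mathrm{Tr}(\hat{\mathbf A}_1\cdots\hat{\mathbf A}_j)$ has mean $\mathrm{Tr}\,\mathbf A^j$.

Expand $\mathbb E\hat a_j^2$ over pairs of closed walks of length $j$, and over the set $I$ of steps at which the second term above is chosen. The empty set contributes $(\mathrm{Tr}\,\mathbf A^j)^2$. For nonempty $I$, fix the first walk. The second must agree with it on $I$, and summing over its other steps gives a product of entries of powers of $\mathbf A$. These entries are at most 1 because $\mathbf A$ is stochastic. So $I$ contributes at most $(K/n)^{|I|}\,\mathrm{Tr}\,\mathbf A^j$, and
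$$\mathrm{Var}\,\hat a_j\le(1+K/n)^j\,\mathrm{Tr}\,\mathbf A^j\le(1+K/n)^m\,C_T .$$

Take $q(t)=\sum_{j=1}^mq_jt^j$ from Lemma 1(i) with $[a,b]=[0,1]$, so that $(1+\eta)/(1-\eta)=R_m<R$. The mean of $\hat q=\sum_jq_j\hat a_j$ lies between $(1-\eta)C_T$ and $(1+\eta)C_T$.

Choose $\gamma>0$ with $1+\eta+2\gamma<(1-\eta-2\gamma)R$. Let $n=\lceil C'Kr^{-1/m}\rceil$ and $r_0\ge(C')^m$. Then $(1+K/n)^m\le(2/C')^mr$. For large $C'$, depending only on $S$ and $R$, the standard deviation of $\hat q$ is at most $\gamma\sqrt{rC_T}$.

By Chebyshev's inequality, with probability at least $3/4$ we have $\hat q\le(1+\eta+2\gamma)r$ if $C_T\le r$, and $\hat q\ge(1-\eta-2\gamma)Rr$ if $C_T\ge Rr$. A threshold between these two values decides the problem with $2mn$ shots. ∎
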